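# Unequal Measurement-Budget Allocation in Quantum Learning with Matching Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that receives its training states as physical systems pays for every copy it measures. Existing budget rules give each of $n$ states the same number $S$ of copies and optimize under $B=nS$. We ask whether the states should be treated equally at all. The task is to learn a binary measurement in dimension $d$ whose misclassification probability is within $\varepsilon$ of the best possible. The learner may measure copies of one training state jointly, but connects different training states only classically. We prove that the best equal allocation has $S\asymp d^{4/3}$ and costs $\Theta(d^{7/3}/\varepsilon^2)$ copies, whereas the best unequal allocation costs $\Theta(d^2\log d/\varepsilon^2)$. The optimal schedule gives about $2^jd$ copies to a $2^{-j}$ fraction of the states, chosen at random in advance. The logarithm is necessary, even for learners that revisit states and decide adaptively when to stop measuring them. Since $O(d^2/\varepsilon^2)$ copies suffice when different states can be measured jointly, the logarithm is a cost of keeping the training states separate. We also determine both minimax risks, up to absolute constants, for every sample size, budget and rank bound.

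## 1 Introduction

A binary quantum classifier is an operator $0\le M\le I$ on $\mathbb C^d$. It answers $1$ on a state $\rho$ with probability $\operatorname{Tr}(M\rho)$. Catak [1] posed the problem of dividing a measurement budget
$$B=nS$$
between $n$ training states and $S$ shots per state, and derived a rule from a generalization bound. In that work the classifier has already been trained, and $B$ pays for its evaluation. When the states are unknown, training consumes copies too. Here $B$ counts all copies used to find the classifier.

The formula $B=nS$ assumes that every state receives the same number of copies. Because the states are identically distributed, the assumption looks harmless. It leaves a choice between two extremes.

**One copy per state.** The learner sees many states, but each measurement is very noisy. Excess risk $\varepsilon$ costs of order $d^3/\varepsilon^2$ copies.

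**Enough copies to reconstruct each state.** Joint measurements on $d^2$ copies are efficient, but the learner still needs $d/\varepsilon^2$ distinct states. The cost is again $d^3/\varepsilon^2$.

The best compromise costs $d^{7/3}/\varepsilon^2$. We show that it is polynomially worse than using many batch sizes together. For training states of rank at most $r$, the smallest achievable excess risk is
$$
\mathcal E(n,B)\;\asymp\;\min\Bigg\{1,\ \underbrace{\sqrt{\frac dn}}_{\text{sample term}}+\underbrace{d\sqrt{\frac{\log(2r)}{B}}}_{\text{copy term}}\Bigg\}. \tag{1}
$$

The reason is spectral. The part of a state with eigenvalues near $2^{-j}$ becomes visible at about $2^jd$ copies. That part has squared Frobenius norm $O(2^{-j})$, so it fluctuates little from one training state to the next. Small eigenvalues therefore call for many copies of a few states, and large eigenvalues call for the reverse.

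The paper makes four contributions.

- **C1. Multilevel state estimator.** Proposition 3.1 gives an exactly unbiased estimator of a state with bounded second moment in Frobenius norm. It uses $O(d\log 2r)$ copies on average, which is optimal.
- **C2. Optimal unrestricted allocation.** Theorem 3.1 proves (1). A schedule fixed in advance attains it, and no adaptive allocation improves on it.
- **C3. Optimal equal allocation.** Theorem 3.2 determines the risk for every pair $(n,S)$. The best batch size is $S^*\asymp d\min\{\sqrt r,d^{1/3}\}$.
- **C4. Two separations.** For general mixed states, equal allocation loses a factor $d^{1/3}/\log d$ to unequal allocation. The latter loses a factor $\Omega(\log d)$ to measurements entangled across training states.

Section 2 places these results in the literature, and Section 3 states them. Section 4 checks limiting cases. Sections 5 and 6 discuss consequences and conclude. The appendices contain the proofs.

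## 2 Related Work

Three questions distinguish the earlier approaches. (Q1) Is the number of distinct random states a resource? (Q2) Can copies be measured jointly? (Q3) Is the optimum over unequal allocations determined?

*Table 1. Scope of earlier quantum results.*

| Work | Subject | Q1 | Q2 | Q3 |
|---|---|:-:|:-:|:-:|
| Catak [1] | Evaluation budgets | ✓ | × | × |
| Banchi et al. [3] | Data and copy complexity | ✓ | ✓ | × |
| Gan et al. [4] | Learning from few shots | ✓ | × | × |
| [8, 9, 10, 12, 13] | Bounded-batch tomography | × | ✓ | × |
| **This work** | Minimax allocation | ✓ | ✓ | ✓ |

**States and shots in quantum learning [1–5].** For known states, the $\sqrt{d/n}$ complexity of binary measurements goes back to Cheng, Hsieh and Yeh [2]. Banchi et al. [3] and Gan et al. [4] treat examples and copies per example as separate resources. Senge [5] reports that the sample term of [1] is tight and that polynomial losses admit the rate $B^{-1/2}$. Our contribution is the dependence of the training budget on dimension, rank and allocation.

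**Bounded-batch tomography [8–13].** Tomography of one fixed state takes $\Theta(d^2/\varepsilon^2)$ copies [6, 7]. Chen, Li and Liu [8] studied measurements on at most $S$ copies at a time. The cost is now known to be $\Theta(d^3/(\sqrt S\varepsilon^2))$ for $S\le d^2$ [9, 12], with a rank-dependent version in [13]. The upper bounds average unbiased estimators of fixed batch size. Applied to our problem, they give $d^{7/3}/\varepsilon^2$. The lower bounds give nothing beyond $d^2/\varepsilon^2$ once the batch size is free, since large batches are harmless when the state never changes.

We borrow several tools from this literature. Random purification is due to Tang, Wright and Zhandry [11] and was applied to tomography in [10]. A related measurement with matrix-valued outcomes appears in [13]. Controlling the information in a batch through Young diagrams follows [8]. The passage from Fisher information to risk, through a truncated Gaussian prior and a log-Sobolev inequality, follows Keskin et al. [12], who use [14].

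**Multilevel Monte Carlo [15–19].** Telescoping over accuracy levels is due to Heinrich and Giles; see [15]. Random levels and antithetic differences are established devices [16, 17]. Lee and Valiant [18] analyze adaptive allocation among coins by reducing to one coin at a time, and Lemma C.4 plays a similar role here. Optimal rates for scalar nested expectations are studied in [19]. In those problems, repeated observations help because the target is nonlinear. Our target is linear in the state, and repetition helps by reducing quantum measurement noise.

**Summary.** The new ingredients are a low-rank bound on the multilevel corrections and a distribution of training states that carries information at logarithmically many spectral scales. Any one batch size is efficient for only boundedly many of these scales.

## 3 System Model and Main Results

### 3.1 Quantum Learning Setup

Fix $d\ge2$ and $1\le r\le d$. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms.

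**Training examples.** The pairs $(\rho_i,y_i)$, $i\le n$, are i.i.d. from an unknown distribution $\mathcal P$. Each $\rho_i$ is a state on $\mathbb C^d$ of rank at most $r$, and $y_i\in\{0,1\}$. The class averages may have full rank.

**Loss function.** We use the absolute score loss of [1], whose expectation is the misclassification probability:
$$
R(M)=\mathbb E\,|\operatorname{Tr}(M\rho)-y|=\Pr(y=1)-\operatorname{Tr}(MD),\qquad D=\mathbb E[(2y-1)\rho].
$$
The projector onto the positive eigenspace of $D$ attains the minimum $R^*$. Thus
$$
R(M)-R^*=\tfrac12\big(\|D\|_1-\operatorname{Tr}[(2M-I)D]\big). \tag{2}
$$

**Statewise learners.** The learner sees the labels and keeps one quantum register per training state. At each step it uses its classical record to choose an index $i$. It then either adds a fresh copy of $\rho_i$ to register $i$, or applies an arbitrary quantum instrument to that register and records the outcome. After a bounded number of steps it outputs $0\le\hat M\le I$.

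Registers persist between visits, but no operation acts on two of them. Let $S_i$ be the possibly random number of copies of $\rho_i$ requested. We write the lower-bound proofs for finite outcome sets. For continuous outcomes, probabilities become densities and sums become integrals.

### 3.2 Two Minimax Risks

We study $\inf\sup_{\mathcal P}\mathbb E[R(\hat M)-R^*]$, with the infimum taken over statewise learners that obey one of two constraints.

*Table 2. The two allocation problems.*

| Allocation | Symbol | Constraint on every run |
|---|---|---|
| Unrestricted | $\mathcal E(n,B)$ | $\sum_iS_i\le B$ |
| Equal | $\mathcal E_{\rm eq}(n,S)$ | $S_i=S$ for all $i$ |

### 3.3 Multilevel Estimator and Main Bound

The upper bound rests on the following result, proved in Appendix A.

**Proposition 3.1 (Unbiased estimation from a random batch).** *There is a procedure that draws $N$ from a fixed distribution, measures $N$ copies of a state $\rho$ of rank at most $r$, and returns a Hermitian matrix $\hat\rho$ with*
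$$
\mathbb E\hat\rho=\rho,\qquad \mathbb E\|\hat\rho\|_F^2\le C,\qquad \mathbb EN\le d\,(1+\lceil\log_2r\rceil),\qquad \mathbb EN^2\le8rd^2 .
$$

*Proof sketch.* From about $2^jd$ copies, form an estimate with eigenvalues soft-thresholded at order $2^{-j}$. A suitable difference between consecutive levels has operator norm $O(2^{-j})$. With high probability, its rank is at most three times the number of eigenvalues of $\rho$ above $2^{-j}$. Sample level $j$ with probability proportional to $2^{-j}$ and reweight. The second moment is then $O(1+\operatorname{Tr}\rho)$, and each level contributes at most $d$ to the expected cost. □

**Theorem 3.1 (Optimal unrestricted allocation).** *For all $n,B\ge1$,*
$$
\mathcal E(n,B)\asymp\min\Big\{1,\ \sqrt{d/n}+d\sqrt{\log(2r)/B}\Big\}.
$$
*The upper bound is attained with batch sizes and measurements chosen before any data are seen.*

**Scope of the guarantee.** The lower bound permits outcome-dependent measurements, stopping rules and returns to earlier states. In particular, it covers shot-noisy variational training whenever each circuit acts on copies of a single training state. It does not cover operations such as a swap test between different training states.

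### 3.4 Equal Budget Allocation

**Theorem 3.2 (Risk under equal allocation).** *For all $n,S\ge1$,*
$$
\mathcal E_{\rm eq}(n,S)\asymp\min\Bigg\{1,\ \sqrt{\frac dn\Big(1+\frac{d^2\min\{r,\sqrt S\}}{S^2}\Big)}\Bigg\}.
$$

The upper bound in Theorem 3.2 is a direct application of [9]. Appendices B and C prove both theorems, and Appendix D derives two consequences.

**Corollary 3.1 (Required budgets).** *For $0<\varepsilon\le c$, the least budget giving expected excess risk $\varepsilon$ is*
$$
B^*\asymp\frac{d^2\log(2r)}{\varepsilon^2}\quad\text{(unrestricted)},\qquad
B^*_{\rm eq}\asymp\frac{d^2\min\{\sqrt r,\,d^{1/3}\}}{\varepsilon^2}\quad\text{(equal)}.
$$
*Both are attained with $n\asymp d/\varepsilon^2$, the second with $S^*\asymp d\min\{\sqrt r,d^{1/3}\}$.*

**Corollary 3.2 (Cost of unbiasedness).** *Consider sequential measurement procedures that satisfy $\mathbb E\hat\rho=\rho$, $\mathbb E\|\hat\rho\|_F^2\le v$ and $\mathbb EN\le\bar S$ on every state of rank at most $r$. The least possible product $v\bar S$ is $\Theta(d\log 2r)$. If $N$ must be deterministic, it is $\Theta(d\min\{\sqrt r,d^{1/3}\})$.*

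*Table 3. Budgets for general mixed states ($r=d$).*

| Strategy | Copies per state | Budget |
|---|---|---|
| Statewise, one copy each | $1$ | $\Theta(d^3/\varepsilon^2)$ |
| Statewise, best equal allocation | order $d^{4/3}$ | $\Theta(d^{7/3}/\varepsilon^2)$ |
| **Statewise, best allocation** | orders $d,2d,4d,\dots,d^2$ | $\Theta(d^2\log d/\varepsilon^2)$ |
| Joint across training states | $1$ | $O(d^2/\varepsilon^2)$ |

The last row follows by applying the tomography algorithm of [6] to the $2d$-dimensional state $\mathbb E[\,|y\rangle\langle y|\otimes\rho\,]$.

## 4 Analytical Consistency Checks

No simulations were run. We instead compare three limiting cases with known results.

**Check 1: Unlimited copies.** Both risks become $\min\{1,\sqrt{d/n}\}$, in agreement with the Rademacher bounds of [1, 2].

**Check 2: Small batches.** For $r=d$ and $S\le d^{4/3}$, Theorem 3.2 requires $nS\asymp d^3/(\sqrt S\varepsilon^2)$. This is the bounded-batch tomography rate [9, 12]. Beyond $d^{4/3}$, tomography keeps improving, while our learner is limited by the number of distinct states.

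**Check 3: Pure training states.** For $r=1$, both budgets are $\Theta(d^2/\varepsilon^2)$. This equals the cost of fully entangled tomography of a full-rank class average [6, 7].

## 5 Discussion

### 5.1 Interpretation of the Logarithm

The hard states in Appendix C are averages of $J\asymp\log(2r)$ independent random blocks of ranks $1,2,4,\dots$. A batch of $S$ copies contains about $S/J$ copies of each block. A block of rank $k$ yields the most information per copy at about $dk$ copies. With fewer copies it is hidden by measurement noise. With more, the learner is resolving that particular block and learns little else about the population. Each batch thus makes efficient use of only an $O(1/J)$ fraction of its copies.

### 5.2 Implications for Resource Planning

**Applying the rule.** Take $n\asymp d/\varepsilon^2$ states and divide the budget evenly among the mean batch sizes $2^jd$, for $0\le j\le\lceil\log_2r\rceil$.

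**Non-uniform costs.** Open problem OP9 of [1] charges separately for new states and for copies. For our training problem, (1) shows that one design minimizes both resources up to constants. The least total cost is therefore
$$\Theta\big((c_{\rm prep}\,d+c_{\rm shot}\,d^2\log 2r)/\varepsilon^2\big),$$
and the design does not depend on the prices.

### 5.3 Limitations

**L1. Measurements.** The optimal learner uses noiseless joint measurements on batches of order up to $dr$. The constants are not optimized.

**L2. Loss and hypothesis class.** The results concern expected misclassification risk over all binary measurements. They do not cover every Lipschitz loss considered in [1].

### 5.4 Open Problems

**OP1.** Determine the budget when only a fixed number of distinct batch sizes may be used.

**OP2.** Determine how much quantum communication between registers is needed to remove the logarithm.

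## 6 Conclusion

Identically distributed training states should not receive identical measurement budgets. For statewise learning from general mixed states, equal allocation costs $\Theta(d^{7/3}/\varepsilon^2)$ copies. A geometric schedule reduces this to $\Theta(d^2\log d/\varepsilon^2)$, and adaptivity cannot improve it by more than a constant factor.

## Appendix A. Proof of Proposition 3.1

A *standard Gaussian matrix* has independent complex entries with density $\pi^{-1}e^{-|z|^2}$. Let $G$ be such a matrix of size $d\times k$, with $k\le d$. Gordon's bound on its real and imaginary parts, together with Gaussian concentration [20], gives
$$
\Pr(\|G\|>3\sqrt d+u)\le e^{-u^2},\qquad \big\|\,\|G\|^2\big\|_{L^q}\le C(d+q). \tag{A.1}
$$

**Step 1: A Gaussian observation of the state.** Write $\rho=AA^\dagger$ with $A$ of size $d\times r$. The random purification theorem ([11]; [10, Theorem 1.1]) provides a channel, independent of $\rho$, that maps $\rho^{\otimes N}$ to $\mathbb E_U|\psi\rangle\langle\psi|^{\otimes N}$. Here $U$ is Haar distributed on $U(r)$, and $\psi\in\mathbb C^{dr}$ is the matrix $AU$ read as a vector.

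Apply this channel and measure with the POVM
$$\frac{|z\rangle\langle z|^{\otimes N}}{N!}\,\pi^{-dr}e^{-|z|^2}dz,\qquad z\in\mathbb C^{dr},$$
which integrates to the identity on the symmetric subspace. If $N$ is Poisson with mean $s$, the density of $z$ given $\psi$ is
$$
\pi^{-dr}e^{-|z|^2-s}\sum_{N\ge0}\frac{s^N|\langle\psi,z\rangle|^{2N}}{(N!)^2}
=\int_0^{2\pi}\pi^{-dr}e^{-|z-\sqrt s\,e^{i\varphi}\psi|^2}\,\frac{d\varphi}{2\pi}.
$$
The phase can be absorbed into $U$. Hence $Y=z/\sqrt s$, read as a matrix, has the law
$$
Y=AU+G/\sqrt s, \tag{A.2}
$$
with $G$ standard Gaussian and independent of $U$. We call $s$ the intensity. Note that $\mathbb EYY^\dagger=\rho+(r/s)I$.

**Step 2: The estimator.** Let $m=\lceil\log_2r\rceil$. For $0\le j\le m$, put $s_j=2^jd$ and
$$
F_j(Y)=(YY^\dagger-25\cdot2^{-j}I)_+,\qquad T_j(Y)=YY^\dagger-F_j(Y).
$$
Then $0\le T_j(Y)\le25\cdot2^{-j}I$ and $\operatorname{rank}T_j(Y)\le r$.

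Draw $j$ with probability $w_j$ proportional to $2^{-j}$, so that $2^{-j-1}\le w_j\le2^{-j}$. Observe $Y$ at intensity $s_j$. Generate an independent standard Gaussian matrix $G'$ classically, and set $Y^\pm=Y\pm G'/\sqrt{s_j}$. Define
$$
\Delta_0=F_0(Y),\qquad \Delta_j=F_j(Y)-\tfrac12\big[F_{j-1}(Y^+)+F_{j-1}(Y^-)\big]\quad(j\ge1).
$$
At the top level, also define $\Delta_*=T_m(Y)-(r/s_m)I$. Return
$$\hat\rho=\big(\Delta_j+\mathbf 1_{\{j=m\}}\Delta_*\big)/w_j.$$

**Step 3: Mean and cost.** For $j\ge1$, we have $Y^\pm=AU+G^\pm/\sqrt{s_{j-1}}$, where $G^\pm=(G\pm G')/\sqrt2$ are standard Gaussian. Each of $Y^\pm$ therefore has law (A.2) at intensity $s_{j-1}$. The expectations telescope, leaving, at intensity $s_m$,
$$\mathbb E\hat\rho=\mathbb E[F_m(Y)+T_m(Y)]-(r/s_m)I=\rho.$$
Moreover, $\mathbb EN=\sum_jw_js_j\le(m+1)d$, and
$$\mathbb EN^2=\sum_jw_j(s_j+s_j^2)\le2^{m+2}d^2\le8rd^2.$$

**Step 4: Each correction is small and has low rank.** Let $p_1\ge p_2\ge\cdots$ be the eigenvalues of $\rho$, and let $u_j=\#\{a:p_a>2^{-j}\}$. For $j\ge1$, the terms linear in $G'$ cancel, so
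$$
\Delta_j=\tfrac12\big[T_{j-1}(Y^+)+T_{j-1}(Y^-)\big]-T_j(Y)-G'G'^\dagger/s_j .
$$
Consequently $\|\Delta_j\|\le2^{-j}(50+\|G'\|^2/d)$.

Except with probability $3e^{-d}$, the matrices $G,G^+,G^-$ all have norm at most $4\sqrt d$. On this event, Weyl's inequality bounds the $a$-th singular value of $Y$ by $\sqrt{p_a}+4\cdot2^{-j/2}$. That value can exceed $5\cdot2^{-j/2}$ only if $p_a>2^{-j}$. Thus $\operatorname{rank}F_j(Y)\le u_j$. Likewise $\operatorname{rank}F_{j-1}(Y^\pm)\le u_{j-1}\le u_j$, and so $\operatorname{rank}\Delta_j\le3u_j$.

On the exceptional event, bound the rank by $d$ and apply Cauchy–Schwarz. By (A.1),
$$
\mathbb E\|\Delta_j\|_F^2\le3u_j\,\mathbb E\|\Delta_j\|^2+d\sqrt{3e^{-d}\,\mathbb E\|\Delta_j\|^4}\le C4^{-j}(u_j+1). \tag{A.3}
$$
The final bound also holds for $j=0$, since $\Delta_0=0$ when $\|G\|\le4\sqrt d$, and always $\|\Delta_0\|\le(1+\|G\|/\sqrt d)^2$. Finally,
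$$\|\Delta_*\|_F\le25\sqrt r\,2^{-m}+r\,2^{-m}/\sqrt d\le26\cdot2^{-m/2}.$$

**Step 5: Summing over levels.** Exchanging the order of summation,
$$\sum_j2^{-j}u_j=\sum_a\ \sum_{j:\,2^{-j}<p_a}2^{-j}\le2\sum_ap_a=2.$$
Hence $\mathbb E\|\hat\rho\|_F^2\le C\sum_j2^{-j}(u_j+1)+C\le C$. ∎

## Appendix B. Upper Bounds in Theorems 3.1 and 3.2

**Step 1: From an unbiased estimator to a classifier.** Suppose $\mathbb E\hat\rho=\rho$ and $\mathbb E\|\hat\rho\|_F^2\le v$ for every admissible $\rho$. Apply the estimator independently to $n'$ training states. Put
$$\hat D=\frac1{n'}\sum_{i\le n'}(2y_i-1)\hat\rho_i,$$
and let $\hat M$ project onto the positive eigenspace of $\hat D$. If $M^*$ is optimal for $D$, then
$$R(\hat M)-R^*\le\operatorname{Tr}[(M^*-\hat M)(D-\hat D)]\le\|D-\hat D\|_1.$$
The summands of $\hat D$ are i.i.d. with mean $D$. Since $\|\cdot\|_1\le\sqrt d\,\|\cdot\|_F$,
$$
\mathbb E[R(\hat M)-R^*]\le\sqrt{vd/n'}. \tag{B.1}
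$$
The excess risk is also never larger than $1$.

**Step 2: Unrestricted allocation.** Let $\bar S=(m+1)d$. If $B<2\bar S$, the bound $1$ suffices. Otherwise use Proposition 3.1 on $n'=\min\{n,\lfloor B/(2\bar S)\rfloor\}$ states. Since $1/n'\le1/n+4\bar S/B$, (B.1) has the claimed order.

To enforce the budget on every run, draw the batch sizes first and output $\hat M=0$ if their sum exceeds $B$. By Chebyshev's inequality, this happens with probability at most
$$\min\Big\{1,\frac{8rd^2n'}{(B/2)^2}\Big\}\le\min\Big\{1,\frac{16rd}B\Big\}\le\frac{4d}{\sqrt B}.$$
The additional risk is absorbed by the copy term.

**Step 3: Equal allocation.** Theorems 1.3 and 1.4 of [9] give an unbiased estimator from $S$ copies with
$$\mathbb E\|\hat\rho\|_F^2\le1+\frac{2d}S+\frac{d^2\,\mathbb E\ell}{S^2}.$$
Here $\ell$ is the number of rows of the Young diagram obtained by weak Schur sampling, and $\mathbb E\ell\le\min\{r,2\sqrt S\}$; see [10, §1.2.2]. Use $2d/S\le1+d^2/S^2$ and apply (B.1) with $n'=n$. ∎

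## Appendix C. Lower Bounds in Theorems 3.1 and 3.2

**Proof strategy.** We construct distributions $\mathcal P_\theta$ on which low risk requires large Fisher information about $\theta$ (Lemma C.1). We then bound the information in one block, in one training state, and in a whole adaptive experiment (Lemmas C.2–C.4).

**Setup.** Let $\theta$ range over traceless Hermitian matrices with $\|\theta\|\le1/2$, and put $\Lambda=I+\theta$. Gradients in $\theta$ use the Frobenius inner product. For $k\le d$ and a standard Gaussian $d\times k$ matrix $G$, define a *block of rank $k$* by
$$
X=\Lambda^{-1/2}G,\qquad W=XX^\dagger,\qquad \sigma=W/\operatorname{Tr}W .
$$
Given ranks $k_1,\dots,k_J$ with sum at most $r$, let $\rho$ be the average of $J$ independent blocks of these ranks. Write
$$\omega_{k,t}=\mathbb E_\theta\,\sigma^{\otimes t},\qquad \Omega_S=\mathbb E_\theta\,\rho^{\otimes S}.$$
Under $\mathcal P_\theta$, the label is uniform. The state is drawn with parameter $\theta$ if $y=1$, and with parameter $0$ if $y=0$. Hence $D_\theta=\frac12(\Omega_1-I/d)$.

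The density of $X$ is $\pi^{-dk}(\det\Lambda)^ke^{-\operatorname{Tr}\Lambda W}$. It is everywhere positive, so an outcome that is impossible for one $\theta$ is impossible for all. We discard such outcomes.

For $\tau>0$, put $V=(\Lambda+\tau I)^{-1}$ and $\phi=\det(\Lambda V)$. For $t\ge1$, writing $(\operatorname{Tr}W)^{-t}$ as a Gamma integral gives $\omega_{k,t}=\int_0^\infty\omega(\tau)\,d\tau$, where
$$
\omega(\tau)=\frac{\tau^{t-1}}{(t-1)!}\,\mathbb E\big[W^{\otimes t}e^{-\tau\operatorname{Tr}W}\big]
=\frac{\tau^{t-1}}{(t-1)!}\,\phi^k\,V^{\otimes t}K,\qquad K=\mathbb E(GG^\dagger)^{\otimes t}. \tag{C.1}
$$
Indeed, the exponential factor changes the covariance of each column from $\Lambda^{-1}$ to $V$. The operator $K$ commutes with permutations and with every $U^{\otimes t}$. By Schur–Weyl duality, it is a nonnegative combination of the isotypic projectors $\Pi_\lambda$, indexed by partitions $\lambda$ of $t$. In particular, it commutes with $(V^{1/2})^{\otimes t}$.

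Let $p_\theta(x)$ be the probability of the learner's complete record $x$, including the labels.

**Lemma C.1 (Information needed).** *If $\mathbb E_\theta\|\nabla\log p_\theta(x)\|_F^2\le\mathcal F$ for all $\theta$, then the expected excess risk is at least $c\min\{1,\sqrt{d^3/\mathcal F}\}$ for some $\theta$.*

*Proof.* **Step 1: Dependence of $D_\theta$ on $\theta$.** By (C.1), $\omega_{k,1}=k\int_0^\infty\phi^kV\,d\tau$. Also
$$(1+2\tau)^{-d}\le\phi\le(1+2\tau/3)^{-d}.$$
In an eigenbasis of $\theta$, the matrix $\omega_{k,1}$ is diagonal, with entries $e_a$, say. If $\theta_a\le\theta_b$, then
$$
e_a-e_b=(\theta_b-\theta_a)\,k\!\int_0^\infty\!\frac{\phi^k\,d\tau}{(\Lambda_a+\tau)(\Lambda_b+\tau)}
\ge(\theta_b-\theta_a)\frac{4k}9\!\int_0^\infty\!(1+2\tau)^{-dk-2}d\tau\ge\frac{\theta_b-\theta_a}{9d}.
$$
Averaging over blocks, the eigenvalues $\delta_a$ of $D_\theta$ satisfy $|\delta_a-\delta_b|\ge|\theta_a-\theta_b|/(18d)$. We have $\sum_{a,b}|\delta_a-\delta_b|\le2d\|D_\theta\|_1$. Since $\theta$ is traceless, we also have $\sum_{a,b}|\theta_a-\theta_b|\ge d\|\theta\|_1$. Therefore
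$$
\|D_\theta\|_1\ge\|\theta\|_1/(36d). \tag{C.2}
$$
In a direction $H$ with $\|H\|_F=1$,
$$\partial_H\omega_{k,1}=k\int_0^\infty\phi^k\big[k\tau\operatorname{Tr}(H\Lambda^{-1}V)\,V-VHV\big]d\tau .$$
Using $\|V\|\le2(1+2\tau/3)^{-1}$, we obtain
$$
\|\partial_H\omega_{k,1}\|_F\le4k\int_0^\infty(2dk\tau+1)(1+2\tau/3)^{-dk-2}d\tau=\frac{24k}{dk+1}.
$$
So $\theta\mapsto D_\theta$ is $(12/d)$-Lipschitz in Frobenius norm.

**Step 2: A prior.** Let $g$ be a standard Gaussian vector in the real space of traceless Hermitian matrices. Fix an absolute constant $C_0\ge1$ with $\Pr(\|g\|\le C_0\sqrt d)\ge3/4$. For $0<\eta\le1/2$, put $\nu=\eta^2/(C_0^2d)$. Draw $\theta$ as $\sqrt\nu g$ conditioned on $\|\sqrt\nu g\|\le\eta$.

The event $\|g\|_F^2\ge(d^2-1)/2$ has probability at least $1/2$, and hence at least $1/4$ after conditioning. Together with $\|\theta\|_1\ge\|\theta\|_F^2/\eta$ and (C.2), this gives $\mathbb E\|D_\theta\|_1\ge c_1\eta$ for an absolute constant $c_1>0$.

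**Step 3: Correlation with the output.** By the Bakry–Émery criterion and Herbst's argument [21], a Gaussian with covariance $\nu I$ conditioned on a convex set has two properties:

- $\operatorname{Ent}(f)\le\frac\nu2\,\mathbb E[\|\nabla f\|_F^2/f]$ for positive smooth $f$;
- every $L$-Lipschitz function is sub-Gaussian with variance proxy $\nu L^2$.

Apply the first to $f(\theta)=p_\theta(x)$ and sum over $x$. The mutual information then satisfies $\mathrm{MI}(\theta;x)\le\nu\mathcal F/2$.

For fixed Hermitian $Q$ with $\|Q\|\le1$, the function $\operatorname{Tr}(QD_\theta)$ is $(12/\sqrt d)$-Lipschitz. Its mean is zero, because $\mathbb ED_\theta$ is traceless and unitarily invariant. If $h(\cdot,x)$ is centered and sub-Gaussian with variance proxy $v$ for every fixed $x$, the Donsker–Varadhan inequality gives $\mathbb Eh(\theta,x)\le\sqrt{2v\,\mathrm{MI}(\theta;x)}$ [22]. Thus
$$
\mathbb E\operatorname{Tr}[(2\hat M-I)D_\theta]\le12\nu\sqrt{\mathcal F/d}\le12\eta^2\sqrt{\mathcal F/d^3}.
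$$
Choose $\eta=\min\{1/2,\,(c_1/24)\sqrt{d^3/\mathcal F}\}$. By (2), the average excess risk is at least $c_1\eta/4$. ∎

Adaptive stopping could favor rare, informative outcomes, so we need higher moments of the score. For a family of states $\omega$ at a fixed $\theta$, define
$$
\beta_q(\omega)=\sup_{\{E_x\}}\Big(\sum_x\operatorname{Tr}(E_x\omega)\,\|\nabla\log\operatorname{Tr}(E_x\omega)\|_F^q\Big)^{1/q}.
$$
The supremum is over POVMs, which are held fixed when differentiating. Set $q_0=8\lceil\ln d\rceil$.

**Lemma C.2 (One block).** *For integers $2\le q\le q_0$, $1\le k\le d$ and $t\ge0$,*
$$\beta_q(\omega_{k,t})\le C\min\big\{d\sqrt k,\ \ t/\sqrt k+q^{1/4}t^{3/4}\big\}.$$

*Proof.* The case $t=0$ is trivial, so assume $t\ge1$.

**Step 1: Revealing the block.** The score of any outcome $x$ is the conditional expectation, given $x$, of the score of $X$. The latter is the traceless part of $k\Lambda^{-1}-W$, whose Frobenius norm is at most $2k\sqrt d+2\sqrt k\|G\|^2$. Jensen's inequality and (A.1) give the first bound.

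**Step 2: An operator inequality.** For Hermitian $A$, let $\Gamma(A)=\sum_{i\le t}A_i$, where $A_i$ acts as $A$ on the $i$-th factor. Differentiating (C.1) gives
$$
\partial_H\omega(\tau)=\omega(\tau)^{1/2}\Big[k\operatorname{Tr}\big(H(\Lambda^{-1}-V)\big)I-\Gamma(V^{1/2}HV^{1/2})\Big]\omega(\tau)^{1/2}.
$$
These derivatives are $O(\tau^{-dk-1})$ at infinity, uniformly in $\theta$, so we may differentiate under the integral.

Let $\alpha_a$ be the eigenvalues of $A$. On the range of $\Pi_\lambda$, the eigenvalues of $\Gamma(A)$ are $\sum_a\mu_a\alpha_a$, where $\mu_a$ counts the letter $a$ in a semistandard tableau of shape $\lambda$. We have $\sum_a\mu_a=t$. A letter occurs at most once per column, so $\mu_a\le\lambda_1$. These eigenvalues are therefore at most $\sqrt{t\lambda_1}\,\|A\|_F$ in absolute value.

Now $\|V\|\le2$ and $\|\Lambda^{-1}-V\|\le2\min\{1,2\tau\}$. Hence, for every direction with $\|H\|_F=1$,
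$$
\partial_H\omega(\tau)\le\sum_\lambda Z(\tau,\lambda)\,\Pi_\lambda\,\omega(\tau),\qquad
Z=2k\sqrt d\,\min\{1,2\tau\}+2\sqrt{t\lambda_1}.
$$
Given a POVM, assign $(x,\tau,\lambda)$ the joint law $\operatorname{Tr}[E_x\Pi_\lambda\omega(\tau)]\,d\tau$. Taking the supremum over $H$ shows that the score of $x$ has norm at most $\mathbb E[Z\mid x]$. Thus $\beta_q(\omega_{k,t})\le\|Z\|_{L^q}$.

By (C.1), the pair $(\tau,\lambda)$ can be sampled as follows. Draw $W$. Set $\tau=\gamma/\operatorname{Tr}W$ for an independent $\gamma\sim\mathrm{Gamma}(t)$. Draw $\lambda$ with probability $\operatorname{Tr}(\Pi_\lambda\sigma^{\otimes t})$.

**Step 3: The first term of $Z$.** Let $\gamma'=\|G\|_F^2\sim\mathrm{Gamma}(dk)$. Since $\operatorname{Tr}W\ge2\gamma'/3$,
$$\min\{1,2\tau\}\le\min\{1,3\gamma/\gamma'\}\le4\gamma/(\gamma+\gamma').$$
The ratio $\gamma/(\gamma+\gamma')$ is $\mathrm{Beta}(t,dk)$. Its $q$-th moment is $\prod_{i=0}^{q-1}\frac{t+i}{t+dk+i}\le\big(\frac{t+q}{dk}\big)^q$. The first term of $Z$ therefore has $L^q$ norm at most $8(t+q)/\sqrt d\le C(t/\sqrt k+1)$.

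**Step 4: The second term of $Z$.** Put $\kappa=k\|\sigma\|$, so that $1\le\kappa\le3k\|G\|^2/\|G\|_F^2$. The direction $G/\|G\|_F$ is independent of $\|G\|_F$. Hence, by (A.1),
$$\mathbb E\kappa^q\le(3k)^q\,\frac{\mathbb E\|G\|^{2q}}{\mathbb E\|G\|_F^{2q}}\le\Big(\frac{C(d+q)}d\Big)^q\le C^q.$$
Given $\sigma$, the variable $\lambda_1$ is distributed as the length of the longest weakly increasing subsequence of $t$ i.i.d. letters drawn from the spectrum of $\sigma$. This is the RSK description of weak Schur sampling; see [6]. There are $k$ letters, each of probability at most $\kappa/k$. A union bound gives
$$
\Pr(\lambda_1\ge h\mid\sigma)\le\binom th\binom{h+k-1}h\Big(\frac\kappa k\Big)^h\le\Big[e^2\kappa\Big(\frac t{hk}+\frac t{h^2}\Big)\Big]^h .
$$
This is at most $2^{-h}$ when $h\ge30\kappa(t/k+\sqrt t)$. Thus $\|\lambda_1\|_{L^q}\le C(t/k+\sqrt t+q)$. Since $\lambda_1\le t$, the last $q$ may be replaced by $\min\{t,q\}\le\sqrt{qt}$. It follows that
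$$\|\sqrt{t\lambda_1}\|_{L^q}\le C(t/\sqrt k+q^{1/4}t^{3/4}).\qquad∎$$

**Lemma C.3 (Many scales).** *Let $J=1+\lfloor\frac12\log_2r\rfloor$ and $k_j=2^{j-1}$. Then $\sum_jk_j\le r$, and for all $S\ge1$,*
$$\beta_{q_0}(\Omega_S)^2\le C\,\frac dJ\,\min\{S,d^2\}.$$

*Proof.* We have $k_j\le\sqrt r\le\sqrt d$ and $\sum_jk_j\le2\sqrt r-1\le r$. Write $q=q_0$.

**Step 1: Products and mixtures.** For a POVM on $\omega\otimes\omega'$, the product rule splits the score into two terms. Each is the score of a POVM on one factor, with the other factor frozen at the current $\theta$. Minkowski's inequality gives $\beta_q(\omega\otimes\omega')\le\beta_q(\omega)+\beta_q(\omega')$. For a mixture whose weights do not depend on $\theta$, Jensen's inequality bounds $\beta_q^q$ by its average over the components.

Expand $\rho^{\otimes S}$ by assigning each copy to a uniformly random block. This writes $\Omega_S$ as a mixture of the products $\bigotimes_j\omega_{k_j,t_j}$ with permuted tensor factors, where each $t_j\sim\mathrm{Bin}(S,1/J)$. Therefore
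$$
\beta_q(\Omega_S)\le\Big\|\sum_j\beta_q(\omega_{k_j,t_j})\Big\|_{L^q}. \tag{C.3}
$$

**Step 2: Summing the scales.** Let $k\le\sqrt d$. Use the first bound of Lemma C.2 when $t\ge dk$, and the second when $t<dk\le d^{3/2}$. In both cases,
$$\beta_q(\omega_{k,t})\le C\min\{d\sqrt k,\,t/\sqrt k\}+Cq^{1/4}d^{3/8}\sqrt t .$$
Size-biasing gives $\mathbb Et_j^q\le(S/J)\,\mathbb E(t_j+1)^{q-1}$, so $\|t_j\|_{L^q}\le S/J+q$ by induction. Also $\sum_j\sqrt{t_j}\le\sqrt{JS}$. Substituting in (C.3),
$$
\beta_q(\Omega_S)\le C\sum_j\min\Big\{d\sqrt{k_j},\frac{S}{J\sqrt{k_j}}\Big\}+Cq+Cq^{1/4}d^{3/8}\sqrt{JS}.
$$
The summands are at most $\sqrt{dS/J}$ and decay geometrically on both sides of $k=S/(Jd)$. Their sum is thus at most $C\sqrt{dS/J}$. The other two terms obey the same bound, because $q,J\le C\ln d$.

Finally, the first bound of Lemma C.2 alone gives $\beta_q(\Omega_S)\le Cd^{5/4}\le C\sqrt{d^3/J}$. ∎

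**Lemma C.4 (Adaptive learners).** *In Lemma C.1 one may take:*

*(a) $\mathcal F=n\sup_\theta\beta_2(\Omega_S)^2$, for any block ranks and any statewise learner using $S$ copies per state;*

*(b) $\mathcal F=CdB/J$, for the ranks of Lemma C.3 and any statewise learner using at most $B$ copies.*

*Proof.* The law of the labels does not depend on $\theta$, so we condition on them.

**Step 1: Separating the registers.** Fix a partial record $v$. The operations it prescribes for register $i$ define an effect $E_{i,v}$ on the copies requested so far. Since the training states are independent,
$$p_\theta(v)=\prod_if_{i,v}(\theta),\qquad f_{i,v}(\theta)=\mathbb E_\theta\operatorname{Tr}\big(E_{i,v}\,\rho_i^{\otimes S_i(v)}\big).$$
A step on register $i$ changes only $f_{i,v}$. It leads to the record $v'$ with conditional probability $f_{i,v'}/f_{i,v}$. The score increments $\nabla\log(f_{i,v'}/f_{i,v})$ are therefore martingale differences.

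Each increment belongs to exactly one register, chosen from the past. Hence the final scores $\xi_i=\nabla\log f_{i,x}$ are orthogonal in $L^2$, and
$$\mathbb E\|\nabla\log p_\theta(x)\|_F^2=\sum_i\mathbb E\|\xi_i\|_F^2 .$$
We have $\xi_i=0$ if $y_i=0$ or $S_i=0$.

**Step 2: One register and one batch size.** Fix $i$ with $y_i=1$ and $\alpha:=\Pr(S_i\ge1)>0$. Put $P_S=\Pr(S_i=S\mid S_i\ge1)$. For the complete records $x$ with $S_i(x)=S\ge1$, define
$$\tilde E_x=\alpha^{-1}E_{i,x}\prod_{i'\ne i}f_{i',x}(\theta),$$
with the scalar factors frozen at the current $\theta$.

These effects sum to at most $I$. To see this, replace the first $S$ systems supplied to register $i$ by an arbitrary joint state $\zeta$. Then $\alpha\operatorname{Tr}(\tilde E_x\zeta)$ is the probability of $x$. The probability of requesting a first system is still $\alpha$, since that decision precedes any access to $\zeta$. Hence $\sum_x\operatorname{Tr}(\tilde E_x\zeta)\le1$.

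Complete the effects to a POVM. Hölder's inequality gives, for $q\ge2$,
$$
\mathbb E\big[\|\xi_i\|_F^2\,\mathbf 1_{\{S_i=S\}}\big]\le\alpha\,\beta_q(\Omega_S)^2\,P_S^{\,1-2/q}. \tag{C.4}
$$
With $q=2$ and a single value of $S$, this proves (a).

**Step 3: Summing over batch sizes.** Take $q=q_0\ge8$. If $P_S<S^{-4}$, then $\min\{S,d^2\}P_S^{1-2/q}\le S^{-2}$. Otherwise,
$$\min\{S,d^2\}P_S^{1-2/q}\le\min\{S,d^2\}\,S^{8/q}P_S\le d^{16/q}SP_S\le e^2SP_S .$$
Since $\sum_SSP_S\ge1$, Lemma C.3 and (C.4) yield
$$\mathbb E\|\xi_i\|_F^2\le C\frac dJ\,\alpha\Big(2+e^2\sum_SSP_S\Big)\le C\frac dJ\,\mathbb ES_i .$$
Summing over $i$ proves (b). ∎

**Combining.** Apply Lemma C.1 to three families.

1. *One block of rank $1$.* Lemmas C.2 and C.4(a) give $\mathcal F\le Cnd^2$ for every $S$. The risk is at least $c\min\{1,\sqrt{d/n}\}$. This applies to both problems, since $\mathcal E(n,B)\ge\mathcal E_{\rm eq}(n,B)$.

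2. *One block of rank $r$.* The same lemmas give $\mathcal F\le Cn(S^2/r+S^{3/2})\le CnS^2/\min\{r,\sqrt S\}$. Therefore
$$\mathcal E_{\rm eq}(n,S)\ge c\min\Big\{1,\sqrt{d^3\min\{r,\sqrt S\}/(nS^2)}\Big\}.$$

3. *The ranks of Lemma C.3.* Lemma C.4(b) and $J\asymp\log(2r)$ give
$$\mathcal E(n,B)\ge c\min\Big\{1,d\sqrt{\log(2r)/B}\Big\}.$$

Families 1 and 3 prove the lower bound in Theorem 3.1. Families 1 and 2 prove the lower bound in Theorem 3.2. ∎

## Appendix D. Proofs of the Corollaries

**Corollary 3.1.** The unrestricted case is immediate from Theorem 3.1. By Theorem 3.2, batch size $S$ requires a budget of order
$$\frac d{\varepsilon^2}\,\min\Big\{S+\frac{d^2r}S,\ \ S+\frac{d^2}{\sqrt S}\Big\}.$$
The first expression in braces has minimum of order $d\sqrt r$, at $S\asymp d\sqrt r$. The second has minimum of order $d^{4/3}$, at $S\asymp d^{4/3}$. At the better of these choices, $n\asymp d/\varepsilon^2$. ∎

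**Corollary 3.2.** The upper bounds follow from Proposition 3.1 and from Step 3 of Appendix B at $S=S^*$.

For the first lower bound, let $c_0$ be the lower constant in Theorem 3.1. Pure states show that $v\ge1$. Run the procedure on $n=\lceil16vd/c_0^2\rceil$ training states, and abort before exceeding $B=\lceil4n\bar S/c_0\rceil$ copies. By (B.1) and Markov's inequality, the expected excess risk is at most $c_0/2$. Theorem 3.1 then forces $B\ge4d^2\log(2r)$, and hence $v\bar S\ge cd\log(2r)$.

If $N=S$ is deterministic, compare (B.1) with Theorem 3.2 for large $n$. This gives $v\ge c\,(1+d^2\min\{r,\sqrt S\}/S^2)$. Multiply by $S$ and minimize as above. ∎
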